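\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\def\Pb{{\mathbb P}}\def\E{{\mathbb E}}\def\B{{\mathbb B}}
\newcommand{\cX}{\mathcal X}\newcommand{\cL}{\mathcal L}\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}\newcommand{\cP}{\mathcal P}\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}\newcommand{\Fhat}{\widehat F}\newcommand{\Shat}{\widehat S}
\newcommand{\score}{\mathrm{score}}

\title{Can We Do Better Than Sharing Raw Data?\\ The Price of Outsourcing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

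\begin{abstract}
A data owner who cannot afford many restarts of a non-convex optimizer can send some records to a computing facility and receive initial points in return. Could it get the same help and give away less, by encoding its data, adding noise, or interacting? We show that in the worst case it cannot. Suppose random start needs $m$ trials, the good region has depth $\alpha$, and the loss is $\tau^2$-sub-Gaussian. Among all black-box protocols from which at most $n$ records can be reconstructed, the least in-house cost is
\[
\exp\Big\{\Big(\log m-\frac{n\alpha^2}{2\tau^2}\Big)_+\pm O(\sqrt{\log m})\Big\}.
\]
This rate is attained by sending $n$ raw records and asking for Gibbs samples. In particular, differentially private outsourcing improves on random start by at most a constant factor. Under Rudich's super-bit conjecture, private outsourcing remains impossible for a polynomial-time owner who knows the code of the model.
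\end{abstract}

\section{Introduction}
Data and computing power are often in different hands. A hospital may hold millions of records and be able to run a local optimizer a few times. A computing facility may be able to search an entire non-convex landscape, but it has no data. To cooperate, the owner of the data must tell the facility something, and it would like to tell as little as possible.

Chen, Dong and Tong \cite{CDT} proposed a simple division of labor. The owner sends $n$ of its $N$ records. The facility samples from a Gibbs distribution of the empirical loss on these records, and the owner uses the samples as initial points. They proved that this beats random start once $n$ is large enough for the empirical landscape to approximate the true one uniformly. Their study was driven by two questions: which task the facility should be given, and how much data it has to see. They listed privacy-protecting encodings and moderate temperatures as open directions.

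A guarantee for one scheme cannot settle either question. The owner could instead send sketches, mixtures, synthetic records or noisy gradients computed from \emph{all} its data. It could keep secret keys, and it could talk to the facility for many rounds. There is reason to hope that this helps. Statistically, no record needs to be given up: the exponential mechanism \cite{MT} finds a near-minimizer of a bounded non-convex loss with differential privacy. Its drawback is running time, which is exactly what the facility has to offer. We show that the two resources cannot be combined in this way.

\medskip
{\bf Our contribution.}
First, we determine the exchange rate between exposed records and in-house computation, over all interactive protocols in which the owner uses the loss as a black box. Each record that can be reconstructed verbatim from the facility's view divides the owner's cost by $e^{\alpha^2/(2\tau^2)}$. To leading order, nothing else reduces it (Theorem~\ref{thm:lower} and Corollary~\ref{cor:rate}). The attacker in this statement knows the population and has unbounded computing power, as is allowed in differential privacy. The sampling scheme of \cite{CDT}, run at inverse temperature $\beta=n\alpha/\tau^2$, attains the rate for every $n$ (Theorem~\ref{thm:upper}). This answers both questions in the minimax sense.

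Second, we deduce that a protocol whose transcript is $(\epsilon,\delta)$-differentially private with $\delta\le 1/N$ is no better than random start, up to a constant factor. This holds even for very large $\epsilon$ and exponentially large $N$ (Corollary~\ref{cor:dp}).

Third, we remove the black-box restriction. An efficient owner who outsources learning and exposes few records yields short certificates that a random function lies outside the model class (Theorem~\ref{thm:white}). Under a conjecture of Rudich \cite{Rud}, there are efficiently computable models with $d$ binary parameters for which every polynomial-time owner must expose $d^{\Omega(1)}/\alpha^2$ records to reach excess error $\alpha$.

\medskip
{\bf Related literature.}
The closest impossibility results are those of Carlini et al.\ \cite{Car}, prompted by encodings such as InstaHide \cite{HSLA}. For a general one-shot encoding of a dataset they distinguish neighboring datasets with advantage $\Omega(1/N)$, which is compatible with differential privacy. They obtain stronger distinguishing attacks on local encodings, and note that their theorems leave security against reconstruction open. Ullman \cite{Ull} proves lower bounds for selection when each record is randomized separately. We allow arbitrary joint processing of the records.

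Reconstruction attacks \cite{DN} and memorization theorems \cite{BBFST} concern tasks whose answer itself reveals the data. In our setting the answer can be released privately, and the leakage is forced by the owner's lack of computing power. Cryptographic hardness results for private release and learning \cite{DNRRV,BZ} require the released object to be efficiently usable, so they do not cover an unbounded helper. Lower bounds for private information retrieval \cite{CGKS} and instance hiding \cite{AFK,MV} do cover such a helper, but they require the input as a whole to be hidden. Our facility may learn the population and the optimal model. Only individual records are protected.

Our proofs borrow several ideas. The partition in Appendix~\ref{app:core} is the density-restoring partition of G\"o\"os, Pitassi and Watson \cite{GPW}, which builds on \cite{GLMWZ}, and Lemma~\ref{lem:moment} is a variant of their uniform marginals lemma. They charge a protocol for its communication, up to constants. Here the owner's messages are free, the charge is for reconstructed records, and the constant is sharp. Hidden wells go back to \cite{NY}, and our change of measure follows the strong converse of channel coding \cite{Wol}. Theorem~\ref{thm:upper} is an exponential-moment calculation of PAC-Bayesian type \cite{Cat}. Using transcripts as non-uniform advice is the idea of \cite{AFK}; see also \cite{MV}.

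\medskip
{\bf Notations.}
The letters $c,C$ denote positive absolute constants that may change from line to line. Logarithms are natural, $a_+=\max\{a,0\}$ and $[N]=\{1,\dots,N\}$. A variable $Y$ is $\sigma^2$-sub-Gaussian if $\E e^{s(Y-\E Y)}\le e^{s^2\sigma^2/2}$ for all real $s$. In set operations, a tuple stands for the set of its entries.

\section{Methodology}
Let $\Theta$ be the unit cube or the unit ball of $\mathbb R^d$, with uniform distribution $\nu$. Records are elements of $\cX=\{0,1\}^D$. An \emph{instance} consists of a loss $f(\theta,x)$, smooth in $\theta$, and a population $\xi$ on $\cX$. The objective is
\[
F(\theta)=\E_{X\sim\xi}[f(\theta,X)].
\]
We write $\B_0^*$ for the set of points from which gradient flow converges to the global minimizer of $F$. The owner holds $S=(X_1,\dots,X_N)$, drawn independently from $\xi$. The facility knows the whole function $f$. Neither party knows $\xi$.

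\paragraph{General protocols.}
The owner accesses $f$ by \emph{probes}. A probe at $\theta$ returns the value and all derivatives of $f(\cdot,x)$ at $\theta$, for every $x\in\cX$. Thus a full-batch gradient or Newton step costs one probe.

\begin{definition}
A \emph{$(Q,B)$-protocol} has $B\ge1$ rounds. In each round the owner may make probes, then sends a message from an arbitrary finite set, and the facility replies with one bit. The owner may make further probes after the last round. On every input it makes at most $Q$ probes in total. Both parties may use private and public randomness and unlimited computation. The protocol \emph{succeeds} if some probed point lies in $\B_0^*$.
\end{definition}

Longer replies are sent over several rounds. The facility's \emph{view} consists of its own randomness, the public randomness and the transcript. It does not include the owner's probes or final model. The facility follows the protocol. These conventions only strengthen our lower bounds.

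\begin{definition}
An \emph{attacker} is a map from views to sets $\Shat\subseteq\cX$. It may be tailored to the protocol and the instance. Its \emph{score} is
\[
\score=|\Shat\cap S|-|\Shat\setminus S|.
\]
A population, or an instance, is \emph{diffuse} if $\xi(x)\le 2^{-D/3}$ for all $x$.
\end{definition}

The attacker gains a point for each record that it reproduces exactly and loses a point for each wrong guess. A positive score requires $|\Shat|<2N$. So on a diffuse population, an attacker who ignores the view has a positive score with probability at most $2N^22^{-D/3}$. Knowing the population is of no use by itself.

\paragraph{Procedure with the sampling approach.}
Algorithm~\ref{alg} is the sampling-based initial point selection of \cite{CDT}. We fix its temperature and restrict it to a public pool of points, so that the reply has finitely many bits.

\begin{algorithm}[h]
\caption{Sampling-based initial point selection on a pool}\label{alg}
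\begin{algorithmic}
\STATE{{\bf Input:} Number of outsourced records $n\le N$, pool size $J$, list size $L$, parameters $\alpha,\tau$.}
\STATE{{\bf Initialization:} Draw a public pool of $J$ independent points from $\nu$. The owner sends $X_1,\dots,X_n$.}
\STATE{{\bf Sampling:} The facility draws $L$ independent pool points with weights $\exp(-\beta\Fhat_n(\theta))$, where $\Fhat_n=\frac1n\sum_{i\le n}f(\cdot,X_i)$ and $\beta=n\alpha/\tau^2$. For $n=0$ the weights are equal.}
\STATE{{\bf Output:} The facility returns the $L$ indices. The owner starts its local optimizer at these points.}
\end{algorithmic}
\end{algorithm}

This is an $(L,L\lceil\log_2J\rceil)$-protocol. The cost of the local descent that follows a successful start is not our subject.

\section{Theoretical guarantees and limits in finding the global minimum}

\paragraph{Conditions on the energy landscapes.}
Fix $m\ge4$ and $0<\alpha\le\tau$.

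\begin{assumption}\label{a:gap}
$F$ has a unique global minimizer, and there is a level $q$ such that $F\ge q$ outside $\B_0^*$ and $\nu(F\le q-\alpha)\ge1/m$.
\end{assumption}

\begin{assumption}\label{a:noise}
For every $\theta$, the variable $f(\theta,X)$ is $\tau^2$-sub-Gaussian.
\end{assumption}

Under Assumption~\ref{a:gap}, random start succeeds with probability $1-\rho$ after $\lceil m\log(1/\rho)\rceil$ probes. The conditions of \cite{CDT} imply both assumptions. If their gap is $\alpha_0$ and the Hessian is bounded by $H$, one can take $m=s^{-d}$ and $\alpha=\alpha_0-Hs^2/2$ for any small radius $s$. Throughout, we write
\[
I=\frac{n\alpha^2}{2\tau^2}.
\]
All proofs are in Appendix~\ref{app}.

\subsection{Performance of the sampling approach}

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{a:gap} and \ref{a:noise} hold. Let $\rho\in(0,1)$ and $\lambda=\log(4/\rho)$. Algorithm~\ref{alg} with
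\[
J=\lceil8m\lambda\rceil,\qquad
L=\Big\lceil\lambda\Big(1+\frac{8m}{\rho}\,e^{-I+2\sqrt{I\lambda}}\Big)\Big\rceil
\]
succeeds with probability at least $1-\rho$. On a diffuse instance, every attacker satisfies $\Pb(\score>n)\le2N^22^{-D/3}$.
\end{theorem}

No uniform approximation of $F$ is required, and there is no lower threshold on $n$ or $\beta$.

\subsection{Performance of arbitrary protocols}\label{sec:lower}
We first study a problem with no geometry. Write $D=\ell+k$, and view a record as a pair $x=(v,y)$ with \emph{feature} $v\in\{0,1\}^\ell$ and \emph{label} $y\in\{\pm1\}^k$. A \emph{table} is a map $t:\{0,1\}^\ell\to\{\pm1\}^k$. For $\phi\ge0$, put
\[
w_\phi(x)=\frac{\exp(\phi\langle y,t(v)\rangle)}{\cosh^k\phi}\in(0,2^k].
\]
This weight has mean one when either $y$ or $t(v)$ is uniform. Let $\Omega$ be the set of $N$-tuples of records with distinct features. Under $\Pb_0$, the sample $S\in\Omega$ and the table $t$ are uniform and independent. The law $\Pb_\phi$ has density $\prod_iw_\phi(X_i)$ with respect to $\Pb_0$. Under $\Pb_\phi$ the table is still uniform, and the labels are noisy copies of its entries.

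An \emph{exchange of width $2^B$} is a random variable $\Pi$ with finitely many values such that
\begin{equation}\label{eq:rect}
\Pb(\Pi=\pi\mid S,t)=g_\pi(S)h_\pi(t),\qquad g_\pi\ge0,\quad h_\pi\in\{0,1\},\quad\sum_\pi g_\pi(S)\le2^B.
\end{equation}
The main example is a conversation between a party holding $S$ and a deterministic party that holds $t$ and sends at most $B$ bits. A \emph{family of growth $A$} is a collection of nonempty sets of records, each with distinct features, that has at most $A^r$ members of size $r$ for every $r$. For $\eta\in(0,1/2)$, let
\[
\Gamma(z)=z+2\sqrt{z\log(1/\eta)}.
\]

\begin{proposition}\label{prop:core}
Consider an exchange of width $2^B$, and let $\eta\in(0,1/2)$. There are families $\cL(\pi)$ of growth $(2^kN(B+1)/\eta)^C$ with the following property. Let $\cD_n$ be the event that $S$ contains a member of $\cL(\Pi)$ of size greater than $n$. For all real $\phi,n\ge0$ and every event $H$ determined by $(\Pi,t)$,
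\[
\Pb_\phi(H\setminus\cD_n)\le6\eta+2e^{\Gamma(nk\phi^2/2)}\,\Pb_0(H).
\]
\end{proposition}

Thus either the exchange is about as weak a test of $\Pb_\phi$ against $\Pb_0$ as $n$ raw records, or it places more than $n$ records in a short list. The length of the list does not depend on $\ell$. For long records, a little redundancy therefore suffices to discard the wrong candidates.

The population supplies this redundancy. Given $t$, choose a uniformly random set of $M=2^{\lfloor\ell/2\rfloor}\ge N$ features, and give each an independent label with density $w_\phi$ relative to the uniform label. Call the resulting set of records $\cR$ a \emph{$\phi$-population} for $t$. If $S$ is sampled from $\cR$ without replacement and $t$ is uniform, then $(S,t)\sim\Pb_\phi$.

\begin{lemma}\label{lem:filter}
In this experiment, let $\cL$ be a random family of growth $A$ that is independent of $\cR$ given $(S,t)$. Let $\Shat$ be a largest member of $\cL$ contained in $\cR$, or the empty set if there is none. Suppose $0<\gamma\le1/4$ and $2^{\gamma\ell/2}\ge2A/\eta$. Then, except with probability $\eta$, whenever $S$ contains a member of $\cL$ of size greater than $n$, the score of $\Shat$ exceeds $(1-2\gamma)n$.
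\end{lemma}

Attaching an independent table to each of about $m$ wells gives our main result.

\begin{theorem}\label{thm:lower}
Let $\Theta=[0,1]^d$, $\rho\in(0,1)$, $\lambda=\log(20/\rho)$ and $n\ge0$. Suppose
\begin{equation}\label{eq:D}
D\ge C\log m\cdot\log\frac{mNB\tau}{\alpha\rho}
\end{equation}
and
\[
1\le Q\le c\rho\,m\,e^{-I-2\sqrt{I\lambda}}.
\]
For every $(Q,B)$-protocol there are a diffuse instance satisfying Assumptions~\ref{a:gap} and \ref{a:noise} and an attacker such that
\[
\Pb(\text{the protocol succeeds and }\score\le n)\le\rho.
\]
\end{theorem}

So the attack works on almost every run on which the protocol works. The parameters $N$ and $B$ enter only through their logarithms. For instance, if $\alpha,\tau,\rho$ are fixed and $m,N,B\le e^{O(d)}$, records of $O(d^2)$ bits suffice. Some lower bound on $D$ is necessary, since on a small universe the owner can release an accurate private histogram.

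Let $Q^*(n)$ be the least $Q$ for which some $(Q,B)$-protocol has two properties on every diffuse instance satisfying Assumptions~\ref{a:gap} and \ref{a:noise}. It succeeds with probability at least $0.9$, and every attacker has $\Pb(\score>n)\le1/2$.

\begin{corollary}\label{cor:rate}
Let $\Theta=[0,1]^d$ and $B\ge Cm\log m$, and let \eqref{eq:D} hold with $\rho=0.1$. For all integers $0\le n\le N$,
\[
\Big|\log Q^*(n)-\Big(\log m-\frac{n\alpha^2}{2\tau^2}\Big)_+\Big|\le C\sqrt{\log m}.
\]
\end{corollary}

A protocol is \emph{$(\epsilon,\delta)$-differentially private} if, for every loss, all datasets $S,S'$ differing in one record, and every set $V$ of views, $\Pb(V\mid S)\le e^\epsilon\Pb(V\mid S')+\delta$.

\begin{corollary}\label{cor:dp}
Let $\Theta=[0,1]^d$, let \eqref{eq:D} hold with $\rho=0.1$, and let $\epsilon\le D/5$. Suppose an $(\epsilon,\delta)$-differentially private $(Q,B)$-protocol succeeds with probability at least $0.9$ on every instance satisfying Assumptions~\ref{a:gap} and \ref{a:noise}. Then
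\[
Q\ge c\,m\exp(-2\delta N\alpha^2/\tau^2).
\]
In particular, $Q\ge cm$ if $\delta\le1/N$.
\end{corollary}

Sending $\lfloor\delta N\rfloor$ randomly chosen records in the clear is $(0,\delta)$-differentially private. By Theorem~\ref{thm:upper}, it matches this bound up to constants, including the one in the exponent, until the cost reaches $O(1)$. Increasing $\epsilon$ brings no further benefit.

The instances behind Theorem~\ref{thm:lower} have degenerate stationary points. If we give up the sharp constant, the conclusion also holds under the stronger regularity conditions of \cite{CDT}. These ask for a strongly Morse objective in the sense of \cite{MBM}, a strongly convex ball around the minimizer, and a gap outside that ball. They also ask for sub-Gaussian values and gradients, sub-exponential Hessians, and per-record Lipschitz constants that are polynomial in $d$.

\begin{proposition}\label{prop:morse}
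Let $\Theta$ be the unit ball, $d\ge C$, $D\ge C(d+\log(NB))$ and $Q\le e^{cd}$. For every $(Q,B)$-protocol there are an attacker and a diffuse instance, satisfying these conditions with constants independent of $d$, such that
\[
\Pb(\text{some probe is within distance $c$ of the global minimizer and }\score\le cd)\le0.1.
\]
\end{proposition}

\subsection{Extension to models with known code}
An owner who knows the code of its model might exploit it in ways that probes do not capture. We now allow this and limit only the owner's running time. Some complexity assumption is then needed, since if $\mathrm P=\mathrm{NP}$ the owner needs no help.

Take $k=1$, so that records are labeled examples in $\{0,1\}^\ell\times\{\pm1\}$. Fix a class $\cH$ of classifiers, known to everyone. An \emph{owner of size $T$} is a randomized interactive Boolean circuit of total size $T$. It reads $N\le T$ records, talks to an unrestricted facility, and privately outputs a classifier in the form of a circuit. Any public coins are chosen and sent by the owner. The protocol is \emph{$\alpha$-accurate} if, on every population, with probability at least $0.9$, the error of the output exceeds the least error in $\cH$ by at most $\alpha$.

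\begin{theorem}\label{thm:white}
Let $1/T\le\alpha\le1/16$ and $\ell\ge C\log T$. Suppose an $\alpha$-accurate protocol has an owner of size $T$, and that $\Pb(\score>n)\le0.1$ for every diffuse population and every attacker. Then there is a nondeterministic circuit of size at most $\exp(C\ell+Cn\alpha^2)$ that takes a table $t:\{0,1\}^\ell\to\{\pm1\}$ as input, rejects every $t\in\cH$, and accepts at least half of all tables.
\end{theorem}

A \emph{super-bit} \cite{Rud} is a polynomial-size generator $G_d:\{0,1\}^d\to\{0,1\}^{d+1}$ with the following property, for some $\epsilon_0>0$ and all large $d$. Every nondeterministic circuit $K$ of size below $2^{d^{\epsilon_0}}$ satisfies
\[
\Pb(K(U_{d+1})=1)-\Pb(K(G_d(U_d))=1)\le2^{-d^{\epsilon_0}},
\]
where $U_j$ is uniform on $\{0,1\}^j$. Rudich conjectured that super-bits exist and proposed a candidate based on subset sum. See \cite{TZ} for a recent account.

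\begin{corollary}\label{cor:white}
Suppose a super-bit exists. There are $\epsilon_1>0$ and classes $\cH_{d,\ell}$, $\ell\le d$, with $d$ binary parameters and $\mathrm{poly}(d)$-size evaluation circuits, such that the following holds. Fix $a\ge1$, let $d$ be large, and let $\ell=\lceil Ca\log d\rceil$ and $d^{-a}\le\alpha\le1/16$. Every $\alpha$-accurate protocol for $\cH_{d,\ell}$ with an owner of size $d^a$ admits a diffuse population and an attacker with
\[
\Pb(\score>d^{\epsilon_1}/\alpha^2)>0.1.
\]
In particular, no such protocol is $(1,1/N)$-differentially private.
\end{corollary}

\section{Conclusion, Limitations, Future Works}
For a general-purpose protocol, sending raw records and asking for Gibbs samples is an optimal way to outsource the search for an initial point. Any protocol with the same speed-up lets an attacker recover essentially as many records on some instance.

The results have three limitations. 1) They are worst-case statements. For a particular model, such as one with a low-dimensional sufficient statistic, private outsourcing can be easy. The sharp constant is for Assumptions~\ref{a:gap} and \ref{a:noise}, and it may change under further restrictions on the noise. 2) The attacker knows the population and is computationally unbounded. We do not rule out homomorphic encryption \cite{Gen} when the facility can search the landscape but cannot break the cipher. We also do not treat several non-colluding facilities. 3) Corollary~\ref{cor:white} rests on an unproved conjecture. It would be interesting to derive it from a weaker one.

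\appendix
\section{Technical verifications}\label{app}

\subsection{Performance analysis of the sampling approach}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\nu_J$ be the empirical measure of the pool, and let $G=\{F\le q-\alpha\}\subseteq\B_0^*$. By the Chernoff bound, $\nu_J(G)\ge1/(2m)$ except with probability $e^{-J/(8m)}\le\rho/4$. Fix such a pool, and put
\[
Z_{\rm in}=\int_Ge^{-\beta(\Fhat_n-q)}d\nu_J,\qquad
Z_{\rm out}=\int_{\Theta\setminus\B_0^*}e^{-\beta(\Fhat_n-q)}d\nu_J.
\]
For each $\theta$, the centered variable $\beta(\Fhat_n(\theta)-F(\theta))$ is $2I$-sub-Gaussian. Hence $\E Z_{\rm out}\le e^I$, and $Z_{\rm out}\le4e^I/\rho$ except with probability $\rho/4$.

Let $Y$ be the average of $\beta(\Fhat_n-F)$ under $\nu_J(\cdot\mid G)$. By Jensen's inequality $Y$ is also $2I$-sub-Gaussian, so $Y\le2\sqrt{I\lambda}$ except with probability $\rho/4$. Since $\beta\alpha=2I$, Jensen's inequality also gives $Z_{\rm in}\ge e^{2I-Y}/(2m)$. On these events
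\[
Z_{\rm out}/Z_{\rm in}\le(8m/\rho)e^{-I+2\sqrt{I\lambda}}.
\]
Each sample then lies in $\B_0^*$ with probability at least $(1+Z_{\rm out}/Z_{\rm in})^{-1}\ge\lambda/L$. All $L$ samples miss with probability at most $e^{-\lambda}=\rho/4$.

A score above $n$ requires that $|\Shat|<2N$ and that $\Shat$ contain one of $X_{n+1},\dots,X_N$. These records are independent of the view, so a union bound proves the last claim.
\end{proof}

\subsection{From a useful exchange to reconstructed records}\label{app:core}

\begin{lemma}\label{lem:moment}
Let $p\ge2$ be even and $A=900\cdot4^kpN^2$. Let $\mu$ be a distribution on tuples $(x_i)_{i\in U}$ of records with distinct features, where $|U|\le N$. Suppose that $\mu(x_G=z_G)\le A^{-|G|}$ for all $G\subseteq U$ and all $z_G$. Put $Z(t)=\E_\mu\prod_{i\in U}w_\phi(x_i)$. For uniform $t$ and every $\phi\ge0$,
\[
\|Z-1\|_p\le e/15.
\]
\end{lemma}

\begin{proof}
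Draw $p$ independent tuples from $\mu$, and let $W_a$ be the product of $w_\phi$ over the $a$-th tuple. Then
\[
\E(Z-1)^p=\E_{\mu^{\otimes p}}\,\E_t\prod_{a=1}^p(W_a-1).
\]
Call an entry of a tuple a \emph{repeat} if its feature occurs in an earlier tuple, and let $V$ be the number of repeats. If some tuple shares no feature with the others, the inner expectation is zero. Otherwise $V\ge p/2$. To see this, for each repeat join its tuple to the first tuple with that feature; these $V$ edges cover all $p$ tuples.

Expanding the product gives $2^p$ terms. Each has expectation at most $2^{kV}$ in absolute value, because we can bound the factors at repeats by $2^k$, and the other factors are independent with mean one. With $s=900\cdot2^k$, we obtain
\[
\E(Z-1)^p\le2^p\,\E[2^{kV}1_{V\ge p/2}]\le(2/30)^p\,\E s^V.
\]
Condition on the tuples before the $a$-th. At most $pN2^k$ records have a feature that has already occurred. So the entries of the $a$-th tuple indexed by $G$ are all repeats with probability at most $(pN2^k/A)^{|G|}$. If $V_a$ counts the repeats in this tuple, the conditional expectation of $s^{V_a}$ is at most
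\[
\sum_{G\subseteq U}(spN2^k/A)^{|G|}\le(1+1/N)^N\le e.
\]
Therefore $\E s^V\le e^p$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Let $\lambda=\log(1/\eta)$, let $p$ be the least even integer with $p\ge B+1+kN+\lambda$, and take $A$ from Lemma~\ref{lem:moment}. We ignore outcomes of $\Pb_0$-probability zero, which are also null under $\Pb_\phi$.

\emph{Step 1: the partition and the families.}
Under $\Pb_0$, the law of $S$ given $\Pi=\pi$ is $\mu_\pi\propto g_\pi$. Let $\Omega_1$ be its support. While $\Omega_j$ is nonempty, choose a largest set $E\subseteq[N]$ for which some value $x_E$ satisfies
\[
\mu_\pi(X_E=x_E\mid\Omega_j)\ge A^{-|E|}.
\]
The empty set always qualifies. Put $\cP_j=\Omega_j\cap\{X_E=x_E\}$ and $\Omega_{j+1}=\Omega_j\setminus\cP_j$. By maximality, the law of $X_{[N]\setminus E}$ under $\mu_\pi(\cdot\mid\cP_j)$ satisfies the hypothesis of Lemma~\ref{lem:moment}.

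Call a piece with $|E|=r\ge1$ \emph{listed} if $\mu_\pi(\Omega_j)\ge\eta2^{-(k+1)r}$. Let $\cL(\pi)$ consist of the sets $\{x_i:i\in E\}$ of the listed pieces. Listed pieces with $|E|=r$ are disjoint and have mass at least $\eta(2^{k+1}A)^{-r}$. Hence $\cL(\pi)$ has growth $2^{k+1}A/\eta$, as required. The unlisted pieces with $|E|=r$ all lie in the set $\Omega_j$ of the first such piece. Consequently
\begin{equation}\label{eq:unlisted}
\Pb_0(S\text{ lies in an unlisted piece with }|E|=r)\le\eta2^{-(k+1)r}.
\end{equation}

\emph{Step 2: only the fixed records affect the likelihood.}
Let the \emph{atom} $\omega$ record four things: the value $\pi$, the indicator of $H$, the piece $\cP_j$ containing $S$, and the values $z$ of $t$ at the features $v_E$ of $x_E$. Let $\mathcal T_\omega$ be the set of tables with $h_\pi(t)=1$ that give the recorded value of the indicator. Put $a(\omega)=\Pb_0(t\in\mathcal T_\omega\mid t(v_E)=z)$. By \eqref{eq:rect},
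\[
\Pb_0(\omega)=\E_0[g_\pi(S)1_{\cP_j}(S)]\;2^{-k|E|}\,a(\omega).
\]
Call $\omega$ \emph{good} if $a(\omega)\ge e^{-p}$. Summing over $z$, $j$, the indicator and $\pi$ shows that $\Pb_0(\text{not good})\le2^{B+1}e^{-p}$. Since $\Pb_\phi\le2^{kN}\Pb_0$,
\begin{equation}\label{eq:bad}
\Pb_\phi(\text{not good})\le\eta.
\end{equation}

Let $W_\phi(\omega)=\prod_{i\in E}w_\phi(x_i)$, which is determined by $\omega$. Let $Z$ be the function of Lemma~\ref{lem:moment} for the remaining coordinates. Features are distinct, so $Z$ does not depend on $t(v_E)$. Under $\Pb_0(\cdot\mid\omega)$, the sample and the table are independent, and therefore
\[
\frac{\Pb_\phi(\omega)}{\Pb_0(\omega)}=W_\phi(\omega)\,\E_0[Z\mid t\in\mathcal T_\omega,\ t(v_E)=z].
\]
For a good atom, H\"older's inequality shows that the last expectation differs from $1$ by at most $a(\omega)^{-1/p}\|Z-1\|_p\le e^2/15<1/2$. Thus, for every good atom and \emph{every} $\phi\ge0$,
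\begin{equation}\label{eq:two}
\tfrac12W_\phi(\omega)\Pb_0(\omega)\le\Pb_\phi(\omega)\le\tfrac32W_\phi(\omega)\Pb_0(\omega).
\end{equation}

\emph{Step 3: the fixed records are not unusually informative.}
The set $E$ depends on the data and the table, so its records need not be independent draws. We control $W_\phi$ by applying \eqref{eq:two} at a second value of $\phi$. Let $\kappa=nk\phi^2/2$, and let $\cG$ be the set of good atoms with $|E|\le n$. The function $\log\cosh u-u^2/2$ is concave and vanishes at zero. For $s\ge0$ this gives
\[
\log\cosh((1+s)\phi)-(1+s)\log\cosh\phi\le s(1+s)\phi^2/2.
\]
Hence $W_\phi^{1+s}\le e^{s(1+s)\kappa}W_{(1+s)\phi}$ on $\cG$. Using both sides of \eqref{eq:two},
\[
\sum_{\omega\in\cG}\Pb_\phi(\omega)W_\phi^s
\le\tfrac32e^{s(1+s)\kappa}\sum_{\omega\in\cG}\Pb_0(\omega)W_{(1+s)\phi}
\le3e^{s(1+s)\kappa}.
\]
If $\kappa>0$, Markov's inequality with $s=\sqrt{\lambda/\kappa}$ yields $\Pb_\phi(\cG,\,W_\phi>e^{\Gamma(\kappa)})\le3\eta$. If $\kappa=0$, then $W_\phi=1$ on $\cG$ and the same bound holds. As $H$ is a union of atoms, \eqref{eq:two} now gives
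\begin{equation}\label{eq:small}
\Pb_\phi(H\cap\cG)\le3\eta+\tfrac32e^{\Gamma(\kappa)}\Pb_0(H).
\end{equation}

\emph{Step 4: conclusion.}
If $|E|>n$ and the piece is listed, then $\cD_n$ occurs. By \eqref{eq:unlisted}, \eqref{eq:two} and $W_\phi\le2^{k|E|}$, the good atoms with an unlisted piece and $E\ne\emptyset$ have $\Pb_\phi$-probability at most $\frac32\sum_{r\ge1}\eta2^{-r}=\frac32\eta$. Adding this to \eqref{eq:bad} and \eqref{eq:small} finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Condition on $(S,t,\cL)$. The features of $\cR\setminus S$ form a uniform $(M-N)$-subset of the $2^\ell-N$ features not in $S$. A member of $\cL$ with $j$ records outside $S$ is therefore contained in $\cR$ with probability at most $(M/2^\ell)^j\le2^{-j\ell/2}$. (If one of these $j$ records shares a feature with $S$, the probability is zero.) So the probability that $\cR$ contains a member with at least a $\gamma$ fraction of its records outside $S$ is at most
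\[
\sum_{r\ge1}(A2^{-\gamma\ell/2})^r\le\eta.
\]
Outside this event, a nonempty $\Shat$ has score greater than $(1-2\gamma)|\Shat|$. Any member contained in $S$ is also contained in $\cR$, so it is no larger than $\Shat$.
\end{proof}

\subsection{Performance analysis of arbitrary protocols}
Let $U_1,\dots,U_K$ be disjoint open subsets of $\Theta$. Let $b_u$ be a smooth function with values in $[0,1]$ that vanishes with all its derivatives outside $U_u$. Fix a smooth function $F_0$ and $\tau_0>0$. Tables $t_1,\dots,t_K$ define the loss
\begin{equation}\label{eq:loss}
f(\theta,x)=F_0(\theta)-\tau_0\sum_{u=1}^Kb_u(\theta)Y_u(x),\qquad
Y_u(v,y)=\frac{\langle y,t_u(v)\rangle}{\sqrt k}.
\end{equation}

\begin{lemma}\label{lem:wells}
Let $\gamma\in(0,1/4]$, $\zeta\in(0,1]$, $\eta\in(0,1/2)$ and $0\le\tanh\phi\le1/2$. Suppose that $\gamma\ell\ge C(k+\log(KNB/(\eta\zeta)))$. For every $(Q,B)$-protocol and $n\ge0$, there are tables, an index $u^*$, a diffuse population and an attacker such that:
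\begin{enumerate}
\item[(a)] Each $Y_u$ is $(1+3\zeta)$-sub-Gaussian. Its mean is within $\zeta$ of $\sqrt k\tanh\phi$ if $u=u^*$, and within $\zeta$ of $0$ otherwise.
\item[(b)] With $\kappa=nk\phi^2/(2-4\gamma)$,
\[
\Pb(\text{some probe lies in }U_{u^*}\text{ and }\score\le n)\le16\eta+4e^{\Gamma(\kappa)}Q/K.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Choose the tables and $u^*$ uniformly and independently. Let $\cR$ be a $\phi$-population for $t_{u^*}$, and let $\xi$ be uniform on $\cR$. It is diffuse because $\ell\ge2k+3$. We show that (a) holds with probability at least $1/2$, and that the average of the probability in (b) is at most half the stated bound. Some realization then satisfies both.

\emph{Proof of (a).}
Fix $u$ and $u^*$. As $(v,y)$ ranges over $\cR$, the $M$ coordinatewise products $y\odot t_u(v)\in\{\pm1\}^k$ are independent. Their coordinates are independent signs, with mean $\tanh\phi$ if $u=u^*$ and mean $0$ otherwise. Call this the ideal law. It gives each vector probability at least $4^{-k}$. By the Chernoff bound, except with probability
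\[
2K2^k\exp(-\zeta^2M4^{-k}/3)\le1/2,
\]
all $K$ empirical laws have density in $[1-\zeta,1+\zeta]$ relative to their ideal laws.

Assume this. Let $Y$ be $Y_u$ minus its ideal mean. Under the ideal law it is $1$-sub-Gaussian by Hoeffding's lemma. Its mean $\Delta$ under $\xi$ thus satisfies $|\Delta|\le\zeta$. Put $h=(1+\zeta)s^2/2$. Since $e^x-1-x\ge0$,
\[
\E_\xi e^{sY}\le1+s\Delta+(1+\zeta)(e^{s^2/2}-1)\le s\Delta+e^h.
\]
Using $1-e^{-h}\le\sqrt h\le|s|$, we conclude that
\[
\log\E_\xi e^{s(Y-\Delta)}\le h+|s\Delta|(1-e^{-h})\le(1+3\zeta)s^2/2.
\]

\emph{Proof of (b).}
The owner's records are distinct except with probability $N^2/M\le\eta$, and this event is independent of the instance. Condition on it. Let $\Pb^u$ be the resulting law given $u^*=u$. Let $\Pb^0$ be the law of a run in which $S$ is uniform on $\Omega$ and independent of all tables. If $H_u$ is the event that some probe lies in $U_u$, then
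\begin{equation}\label{eq:count}
\sum_u\Pb^0(H_u)\le Q.
\end{equation}

Fix $u$. Condition on the tables other than $t_u$, the facility's randomness and the public randomness. These have the same law under $\Pb^u$ and $\Pb^0$. Given them, $(S,t_u)$ has law $\Pb_\phi$ and $\Pb_0$, respectively.

Let $\Pi$ be the transcript up to the first probe in $U_u$, followed by a stop symbol. If there is no such probe, let $\Pi$ be the full transcript. Then $H_u$ is determined by $\Pi$. We check \eqref{eq:rect}. Let $g_\pi(S)$ be the probability that the owner, when fed the facility's bits in $\pi$, sends the messages in $\pi$ and stops as $\pi$ indicates. This does not depend on $t_u$, because the answers to probes outside $U_u$ do not. Let $h_\pi(t_u)$ indicate that the facility answers those messages with those bits. For any fixed string of $B$ replies, the $g_\pi(S)$ of the transcripts consistent with it sum to one. Hence $\sum_\pi g_\pi(S)\le2^B$.

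Apply Proposition~\ref{prop:core} with $n'=n/(1-2\gamma)$ and average over the conditioning:
\[
\Pb^u(H_u\setminus\cD_{n'})\le6\eta+2e^{\Gamma(\kappa)}\Pb^0(H_u).
\]
The attacker does not see when the owner first probes $U_u$. On $H_u$, however, $\Pi$ is one of the $B+1$ truncations of the observed transcript. Let $\cL$ be the union of the families of these truncations. Its growth is at most $B+1$ times that in Proposition~\ref{prop:core}, and it is independent of $\cR$ given $(S,t_u)$. The attacker outputs a largest member of $\cL$ contained in $\cR$. By Lemma~\ref{lem:filter}, $\Pb^u(H_u\cap\cD_{n'},\,\score\le n)\le\eta$. Averaging over $u$, using \eqref{eq:count}, and adding the probability of a repeated record gives $8\eta+2e^{\Gamma(\kappa)}Q/K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $K$ be the power of two in $(m/4,m/2]$. Divide the cube into $K$ congruent boxes by halving the coordinates in turn, and let the $U_u$ be their interiors. On the open unit cube define
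\[
b(\theta)=\exp\Big(-\sigma\sum_{i=1}^d\Big(\frac1{4\theta_i(1-\theta_i)}-1\Big)\Big).
\]
Let $b_u$ be its affine copy on $U_u$, extended by zero. Set
\[
k=\lceil\log m\rceil+20,\quad\gamma=\frac1k,\quad\zeta=\frac{\gamma\alpha}\tau,\quad\eta=\frac\rho{20},\quad\tau_0=\frac\tau{\sqrt{1+3\gamma}},\quad F_0=0.
\]
Take $\sigma>0$ so small that $b\ge1-\gamma$ on half of the cube. Define $\phi$ by $\tau_0\sqrt k\tanh\phi=(1+4\gamma)\alpha$, which gives $\tanh\phi\le1/2$. By \eqref{eq:D}, Lemma~\ref{lem:wells} applies with $\ell=D-k$.

At each $\theta$ at most one $b_u$ is nonzero, so part (a) gives Assumption~\ref{a:noise}. It also gives $F=-\sum_ua_ub_u$, with $a_{u^*}\ge(1+3\gamma)\alpha$ and $|a_u|\le\gamma\alpha$ for $u\ne u^*$. The only stationary point of $b_u$ in $U_u$ is the center, and all boundary points of the boxes are stationary for $F$. So the center of $U_{u^*}$ is the unique global minimizer, and $\B_0^*=U_{u^*}$. Outside this box, $F\ge q:=-\gamma\alpha$. On half of the box,
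\[
F\le-(1-\gamma)(1+3\gamma)\alpha\le q-\alpha.
\]
This half has measure $1/(2K)\ge1/m$, so Assumption~\ref{a:gap} holds.

Since $\phi\le\tanh\phi/(1-\tanh^2\phi)$ and $\tanh^2\phi\le2/k$, we have $\kappa\le(1+C/k)I$. If $c\le1/20$, the hypothesis on $Q$ implies $I+\lambda\le\log m\le k$. Therefore $\Gamma(\kappa)\le I+2\sqrt{I\lambda}+C$. For small enough $c$, the bound in part (b) is at most $20\eta=\rho$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
A protocol in the definition of $Q^*(n)$ succeeds with $\score\le n$ with probability at least $0.4$. By Theorem~\ref{thm:lower} with $\rho=0.1$,
\[
\log Q^*(n)\ge(\log m-I-C\sqrt I-C)_+.
\]
Theorem~\ref{thm:upper} with $\rho=0.1$ uses $L\le Cm$ points and hence at most $Cm\log m$ reply bits. It gives
\[
\log Q^*(n)\le(\log m-I+C\sqrt I)_++C.
\]
If $I\le\log m$, these bounds prove the claim. If $I=\log m+j$ with $j>0$, use $-j+C\sqrt I\le C\sqrt{\log m}+C^2/4$.
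\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dp}]
Consider an attacker on a diffuse instance. Replacing any output of size at least $2N$ by the empty set does not lower its score. Replacing $X_i$ by an independent copy and applying privacy gives $\Pb(X_i\in\Shat)\le2Ne^\epsilon2^{-D/3}+\delta$. By Markov's inequality, for every integer $n\ge0$,
\begin{equation}\label{eq:dp}
\Pb(\score>n)\le\frac{\delta N+2N^2e^\epsilon2^{-D/3}}{n+1}.
\end{equation}
Take $n=\lfloor2\delta N\rfloor$. Since $e^\epsilon2^{-D/3}\le e^{-0.03D}$, the right side is at most $0.6$. The protocol therefore succeeds with $\score\le n$ with probability at least $0.3$. Theorem~\ref{thm:lower} gives $Q\ge cme^{-I-C\sqrt I}\ge c'me^{-2I}$, and $I\le\delta N\alpha^2/\tau^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:morse}]
For an absolute $c_0>0$, there are $K=\lceil e^{c_0d}\rceil$ points $z_u$ of norm $1/2$ at mutual distance at least $1/4$. Let $U_u$ be the open ball of radius $1/8$ around $z_u$. Put $b_u(\theta)=\psi(\|\theta-z_u\|^2)$, where $\psi(s)=\exp(1-1/(1-64s))$ for $s<1/64$ and $\psi(s)=0$ otherwise. Let $F_0(\theta)=\sigma\|\theta\|^2/2$.

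We first choose $\sigma$ so that $F^\circ=F_0-b_u$ is regular. Its stationary points satisfy $(\sigma-2\psi')\theta=-2\psi'z_u$ with $\psi'\le0$, so they lie on the line through $0$ and $z_u$. There the Hessian eigenvalues in directions orthogonal to the line equal $\sigma-2\psi'\ge\sigma$. Write $g(s)=b_u(2sz_u)$. The remaining eigenvalue is $\sigma-g''(s)$. It equals $\sigma$ at the origin. At any other stationary point $g'(s)/s=\sigma$, and the eigenvalue is nonzero if $\sigma$ is a regular value of $g'(s)/s$.

By Sard's theorem we can fix a regular value $\sigma>0$ so small that every global minimizer lies in a small ball around $z_u$ on which $-b_u$ is strongly convex. The minimizer is then unique. On the unit sphere, $\|\nabla F^\circ\|=\sigma$. The value, gradient norm and Hessian eigenvalues of $F^\circ$ are functions of $(\langle\theta,z_u\rangle,\|\theta\|)$ that do not depend on $d\ge2$. Compactness therefore gives Morse, convexity and gap constants independent of $d$. The derivatives of $b_u$ up to order three also have operator norms bounded independently of $d$.

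Apply Lemma~\ref{lem:wells} with
\[
k=d,\quad\tanh\phi=d^{-1/2},\quad\tau_0=1,\quad\gamma=1/4,\quad\zeta=1/d,\quad\eta=1/200,\quad n=cd.
\]
By (a), $F$ differs from $F_0-b_{u^*}$ by $O(1/d)$ in $C^3$ norm, so the properties above persist for large $d$. At each $\theta$, the noise $f-F$ and its first two derivatives are bounded multiples of one centered $4$-sub-Gaussian variable. The per-record Lipschitz constants are $O(\sqrt d)$, as $|Y_u|\le\sqrt d$. All the required conditions follow.

For small $c$, every point within distance $c$ of the minimizer lies in $U_{u^*}$. Also $\kappa\le2cd$, so the bound in (b) is at most $0.1$ when $c$ is small and $d$ is large.
\end{proof}

\subsection{Performance analysis for models with known code}
We use the set lower bound protocol of Goldwasser and Sipser \cite{GS} in its non-uniform form. There are polynomial-size nondeterministic circuits that, given a Boolean circuit with $s$ satisfying assignments and an integer $s'$, accept if $s'\le s$ and reject if $s'>2s$.

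\begin{proof}[Proof of Theorem~\ref{thm:white}]
Let $\eta=0.001$, and choose $\phi$ so that $\tanh\phi$ is the power of two in $[4\alpha,8\alpha)$. Then $\phi\le16\alpha$. Run the protocol on $S$, with $(S,t)$ drawn from $\Pb_\phi$ or $\Pb_0$. Neither party is given $t$. Say that the owner \emph{misses} if its output agrees with $t$ on less than $3/4$ of the features.

\emph{Step 1: misses separate $\cH$ from random tables.}
Let $t\in\cH$. Consider the population with a uniform feature $v$ and a label of mean $t(v)\tanh\phi$. A classifier that misses has excess error greater than $\frac14\tanh\phi\ge\alpha$. Moreover, $\Pb_\phi(\cdot\mid t)$ is the law of an independent sample from this population conditioned on distinct features, an event of probability at least $1-\eta$. Hence
\begin{equation}\label{eq:easy}
\Pb_\phi(\text{miss}\mid t)\le0.11\qquad(t\in\cH).
\end{equation}
On the other hand, the owner has at most $2^T$ possible outputs. Each agrees with a uniform table on at least $3/4$ of the features with probability at most $\exp(-2^\ell/8)$. So $\Pb_\phi(\text{miss})\ge1-\eta$.

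\emph{Step 2: the transcript says little about $t$.}
Let $g_\pi(S)$ be the probability that the owner sends its messages in $\pi$ when fed the facility's messages in $\pi$. Let $g^-_\pi(S,t)$ be the probability that it does so and misses. Then $\Pb(\Pi=\pi\mid S,t)=a_\pi g_\pi(S)$, where $a_\pi$ depends only on the facility's strategy. Thus $\Pi$ is an exchange of width one. For $\pi$ with $\Pb_0(\Pi=\pi)>0$, put
\[
\Lambda(\pi,t)=\frac{\E_\phi[g_\pi(S)\mid t]}{\E_0g_\pi(S)},\qquad
\Lambda^-(\pi,t)=\frac{\E_\phi[g^-_\pi(S,t)\mid t]}{\E_0g_\pi(S)}\le\Lambda(\pi,t).
\]
The first quantity is the likelihood ratio of $(\Pi,t)$, so $\Pb_0(\Lambda>R)\le1/R$.

Apply Lemma~\ref{lem:filter} to $\cL(\Pi)$ with $\gamma=1/4$. The uniform distribution on a $\phi$-population is diffuse, and $N$ independent draws from it are distinct with probability at least $1-\eta$. The hypothesis on attackers therefore gives $\Pb_\phi(\cD_{2n})\le0.1/(1-\eta)+\eta\le0.1+2\eta$. Choose
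\[
R=\lceil2e^{\Gamma(n\phi^2)}/\eta\rceil\le Ce^{Cn\alpha^2}.
\]
Proposition~\ref{prop:core} with $H=\{\Lambda>R\}$ yields $\Pb_\phi(\Lambda>R)\le0.1+9\eta$.

\emph{Step 3: replacing the facility by advice.}
Define
\[
\Psi(t)=\sum_\pi\Pb_0(\Pi=\pi)\min\{\Lambda^-(\pi,t),R\}\le\Pb_\phi(\text{miss}\mid t).
\]
By \eqref{eq:easy}, $\Psi\le0.11$ on $\cH$. For uniform $t$, Steps 1 and 2 give $\E\Psi\ge\Pb_\phi(\text{miss},\Lambda\le R)\ge0.89$. As $\Psi\le1$, at least half of all tables have $\Psi\ge0.75$. By Hoeffding's inequality and a union bound over all $2^{2^\ell}$ tables, there are transcripts $\pi_1,\dots,\pi_J$ with $J\le CR^22^\ell$ such that
\[
\widehat\Psi(t)=\frac1J\sum_{j=1}^J\min\{\Lambda^-(\pi_j,t),R\}
\]
is within $0.05$ of $\Psi(t)$ for every $t$. So $\widehat\Psi\le0.16$ on $\cH$, and $\widehat\Psi\ge0.7$ on at least half of all tables.

\emph{Step 4: the certificate.}
Given $t$, a uniform string of $\mathrm{poly}(T,\ell)$ bits generates $N$ independent features, their noisy labels and the owner's coins. Let $s_j(t)$ count the strings for which the features are distinct, the owner is consistent with $\pi_j$, and it misses. A circuit of size $2^{O(\ell)}$ checks this from the string and $t$. We have $\Lambda^-(\pi_j,t)=q_js_j(t)$, where $q_j$ is a rational number of $\mathrm{poly}(T,\ell)$ bits that does not depend on $t$.

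Hardwire all $\pi_j$ and $q_j$. The nondeterministic circuit guesses integers $s_j'\ge0$ and checks each by the set lower bound protocol. It accepts if all checks pass and $J^{-1}\sum_j\min\{q_js'_j,R\}\ge0.7$. If $\widehat\Psi(t)\ge0.7$, the guess $s'_j=s_j(t)$ is accepted. If $t\in\cH$, any guess that passes the checks has value at most $2\widehat\Psi(t)\le0.32$, so the circuit rejects. Its size is $J\cdot\mathrm{poly}(2^\ell,\log R)\le\exp(C\ell+Cn\alpha^2)$; rounding each summand up to a multiple of $0.01$ keeps the arithmetic within this size and affects neither case.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:white}]
Stretch the super-bit to $2d$ bits by iteration, and apply the tree construction of \cite{GGM} to depth $\ell$. Let $\cH_{d,\ell}$ consist of the resulting one-bit functions, indexed by the seed. As Rudich \cite{Rud} observed, the usual hybrid argument applies to nondeterministic tests, since it only feeds the test with efficiently computed inputs and never negates it. Hence a nondeterministic circuit of size $s$ that rejects $\cH_{d,\ell}$ and accepts half of all tables gives a test against $G_d$ of size $s+\mathrm{poly}(d,2^\ell)$ and advantage $1/\mathrm{poly}(d,2^\ell)$.

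Since $2^\ell=\mathrm{poly}(d)$, this forces $s\ge2^{d^{\epsilon_0}-1}$ for large $d$. Take $\epsilon_1=\epsilon_0/2$ and $n=d^{\epsilon_1}/\alpha^2$. The conclusion of Theorem~\ref{thm:white} is then false, so its hypothesis on attackers must fail. The statement about differential privacy follows from \eqref{eq:dp}.
\end{proof}

\end{document}
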